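# Accelerated Decomposition for Support Vector Machines, with Nearly Quadratic Training Time for Rough Radial Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**—Decomposition methods train a support vector machine (SVM) on $n$ examples in $O(n)$ memory, but their standard iteration bounds are polynomial in the penalty parameter $C$ and the inverse accuracy $1/\epsilon$, or in a condition number. We give a randomized method that also uses $O(n)$ memory and two kernel columns per iteration, and we prove two high-probability bounds for it. The first holds for any positive semidefinite kernel. If from every feasible point some sequence of at most $T$ exact two-variable steps halves the error, the method needs $\tilde O(n+\sqrt{nT})$ iterations. The second holds for the Laplacian kernel $\exp(-\gamma\|u-v\|_2)$, and more generally for $\exp(-\gamma\|u-v\|_2^{\alpha})$ with fixed $0<\alpha<2$ and for Matérn kernels of fixed order below one. For these kernels the method needs $\tilde O(n^2)$ kernel evaluations and arithmetic operations, for every data set, dimension and bandwidth. Here $\tilde O$ hides logarithmic factors in $n$, $1/\epsilon$, $C$ and the scale of the kernel, and arithmetic is exact. The second bound does not cover the Gaussian kernel.

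**Index Terms**—Acceleration, decomposition methods, Laplacian kernel, optimal transport, support vector machines.

## I. INTRODUCTION

Given training vectors $v_1,\dots,v_n$, labels $a_i=\pm1$ and a positive semidefinite kernel matrix $K$, an SVM is trained by solving

$$\min\ \tfrac12\sum_{i,j}a_ia_jK_{ij}x_ix_j-\sum_ix_i,\qquad a^Tx=0,\quad 0\le x_i\le C.\tag{1}$$

For large $n$ the matrix $K$ cannot be stored. Decomposition methods [2]–[4] therefore choose a working set of $q$ variables, minimize over these with the others fixed, and compute only $q$ columns of $K$. The case $q=2$ is sequential minimal optimization (SMO). We call one of its iterations an *exact pair step*.

Chang, Hsu and Lin [1] proved convergence when the working set is chosen by a sparse linear program. Their key lemma extracts from the best feasible direction a feasible pair that keeps a fixed fraction of its first-order decrease. They also pointed out that this selection need not be the fastest. The lemma was later developed into polynomial iteration bounds [5], [6], and related arguments give linear rates under error bounds [7], [8]. Other work has sought better pairs [9], [10] or added conjugate directions [11]. The bounds in this literature are polynomial in $C$ and $1/\epsilon$, or they contain a condition number. Interior-point methods avoid this dependence, but in their usual form they store and factor an $n\times n$ matrix.

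Two questions arise. At about the cost of an SMO iteration, can one do better than the best possible choice of pairs? And can a linear-memory method be free of conditioning for a kernel in common use? We answer both with one algorithm. It changes two working variables per iteration and returns a weighted average of its iterates. An iteration takes $2n$ kernel evaluations and $\tilde O(n)$ operations. The notation $\tilde O$ hides powers of $\ln(nG/\epsilon)$, where $G=\max\{C^2\max_iK_{ii},C\}$ and $\epsilon\le G$ is the error in the objective of (1).

1) *Any kernel* (Corollary III.6). Suppose that from every feasible point some sequence of at most $T$ exact pair steps halves the error. The sequence may be chosen with full knowledge of the problem. Then, with probability at least $1-1/n$, the algorithm reaches error $\epsilon$ in $\tilde O(n+\sqrt{nT})$ iterations. Counted in passes of $n$ iterations, $T/n$ is replaced by its square root, up to logarithms.

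2) *Rough radial kernels* (Theorem IV.2). Let the kernel be $\exp(-\gamma\|u-v\|_2^\alpha)$ with fixed $0<\alpha<2$, or a Matérn kernel of fixed order below one. Then $\tilde O(n)$ iterations suffice, with the same probability. The bound does not depend on the dimension, the bandwidth or the position of the data. Up to logarithms, (1) is solved in the time needed to evaluate $K$ once.

Both results come from measuring progress in the transport norm of the kernel metric. The second also rests on an inequality for kernel matrices (Theorem IV.1) that may be useful elsewhere.

Accelerated coordinate methods are the closest precedent for the first result. For bound-constrained problems with unit diagonal they need $O(n\|x^*-x_0\|_2/\sqrt\epsilon)$ iterations, apart from a term for the initial error [12]. Greedy variants are studied in [13], and variance reduction gives related bounds in the 1-norm [14]. These guarantees do not imply a comparison with the best pair sequence. Our bound implies the Euclidean one up to logarithms and an additive term $n$, and it allows the equality constraint.

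For the second result, the closest work concerns linear systems. Nearly linear time is possible for suitable kernels on homogeneously distributed points in fixed dimension [18]. Time $\tilde O(n^2)$ is possible for inverse M-matrices and pseudoinverses of graph Laplacians [19]. Hashing methods for the Laplacian kernel [21] have a cost polynomial in the inverse ridge parameter. Eigenvalue bounds such as [23] depend on the smallest distance between points. We know of no earlier nearly quadratic bound for these kernels that is free of both dimension and conditioning, even for linear systems.

Several tools are borrowed. The outer loop is a version of the contracting proximal method of Doikov and Nesterov [15]. The random trees are those of [16], and the use of trees for transport distances follows [17]. The inner loop refines the pair arguments of [1] and [7]. The representation of kernels by random partitions comes from [20] and [22].

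Section II gives the algorithm and Section III its analysis. Section IV treats rough radial kernels. Section V covers bound-constrained formulations and larger working sets, and Section VI concludes.

## II. GENERAL ALGORITHM

Replacing $x_i$ by $a_ix_i$ puts (1) in the form

$$\min_{x\in\Omega} f(x)=\tfrac12x^TQx-b^Tx,\qquad \Omega=\{x\mid e^Tx=0,\ l\le x\le u\}.\tag{2}$$

Here $Q$ is positive semidefinite, $e$ is the vector of ones, $n\ge2$, and a feasible point is known. Let $C$ bound all $|l_i|$ and $|u_i|$. Dividing $x$ by $C$ and $f$ by $G=\max\{C^2\max_iQ_{ii},C\|b\|_\infty\}$, we may assume

$$|l_i|,\ |u_i|,\ |b_i|,\ Q_{ii}\le1,\qquad 0<\epsilon\le1.$$

We count operations on real numbers, including powers. Kernel evaluations are counted separately, and memory excludes the training data. The letter $c$ denotes constants that may change from line to line.

Write $\|d\|_Q=\sqrt{d^TQd}$, and let $\rho_{ij}=\|e_i-e_j\|_Q$, where $e_i$ is a unit vector. For $e^Td=0$ define the transport norm

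$$W(d)=\min\Big\{\sum_{i,j}t_{ij}\rho_{ij}\ \Big|\ t\ge0,\ d=\sum_{i,j}t_{ij}(e_i-e_j)\Big\}.$$

It is a seminorm if some $\rho_{ij}$ vanish. By linear programming duality,

$$W(d)=\max\{\varphi^Td\mid |\varphi_i-\varphi_j|\le\rho_{ij}\ \text{for all } i,j\}.\tag{3}$$

By the triangle inequality, some optimal $t$ has total mass $\|d\|_1/2$, and $\|d\|_Q\le W(d)\le\|d\|_1$. The norm $W$ limits how far SMO can move.

**Lemma II.1:** If $T$ exact pair steps lead from $x$ to $y$, then $W(y-x)^2\le2T(f(x)-f(y))$.

*Proof:* Consider one step $d=t(e_i-e_j)$ from a point $z$. Optimality of $z+d$ gives $\nabla f(z+d)^Td\le0$. Hence

$$f(z)-f(z+d)=-\nabla f(z+d)^Td+\tfrac12\|d\|_Q^2\ge\tfrac12W(d)^2.$$

Sum over the steps and use the triangle and Cauchy–Schwarz inequalities. ∎

To compute with $W$ we replace the kernel metric by a tree. We use the following result.

**Lemma II.2** [16]**:** For a metric on $n$ points with nonzero distances in $[\tau,3]$, one can draw a random rooted weighted tree of height $O(1)$ whose leaves are the points, all at the same depth. Every tree distance is at least the original distance, and its expectation is at most $c\ln n$ times the original distance.

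We apply this to the metric $\rho_{ij}+\tau$, $i\ne j$. The construction draws a random order of the points and a random initial radius. At each of $O(\ln(2/\tau))$ levels it halves the radius and splits each cluster according to the first point in the order within that radius. For any given point, this first point only moves forward in the order. So $O(n^2+n\ln(2/\tau))$ operations and kernel evaluations suffice. We merge nodes with a single child as we go, which keeps the memory $O(n)$.

Identify each nonroot node with the set $S$ of leaves below it. There are fewer than $2n$ such sets. Let $w_S$ be the length of the edge above $S$, and let $d(S)=\sum_{i\in S}d_i$. On $\{d\mid e^Td=0\}$ define

$$\|d\|=\sum_Sw_S|d(S)|.$$

Then $\|e_i-e_j\|$ is the tree distance between $i$ and $j$.

**Lemma II.3:** If $e^Td=0$, then $d=d^1+\dots+d^r$ with $r<n$, where each $d^k$ has the form $t(e_i-e_j)$, $t>0$, and each $d^k(S)$ is zero or has the sign of $d(S)$. In particular, $\sum_k\|d^k\|=\|d\|$.

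*Proof:* Visit the nodes from the leaves to the root. While the remaining vector has a positive entry $i$ and a negative entry $j$ in the current node $S$, subtract the multiple of $e_i-e_j$ that first makes one of them zero. There are fewer than $n$ subtractions in total. Pairs created inside $S$ contribute zero to $d(S)$. Afterwards, all nonzero entries left in $S$ have the sign of $d(S)$. A later pair therefore has at most one end in $S$, and that end has this sign. ∎

Lemmas II.2 and II.3 show that, for any fixed difference $d$ of two feasible points,

$$\|d\|_Q\le W(d)\le\|d\|,\qquad \mathbb E\|d\|\le c\ln n\,(W(d)+n\tau).\tag{4}$$

The first two inequalities hold for all $d$ with $e^Td=0$ and for every tree drawn.

Let $p=1+1/\ln(2n)<2$ and $\lambda=4\ln(2n)$, and define

$$\sigma(d)=\sum_S|w_Sd(S)|^p,\qquad \psi(d)=\lambda\,\sigma(d)^{2/p}.$$

The function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex in the $p$-norm [24]. Also $\sigma(d)^{1/p}\le\|d\|\le\sqrt8\,\sigma(d)^{1/p}$. Hence $\psi$ is 1-strongly convex in $\|\cdot\|$, and $\psi(d)\le\lambda\|d\|^2$.

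The algorithm has three inputs: $x_0\in\Omega$, an integer $P\ge1$, and $\epsilon$. If $h$ is the height of the tree, its parameters are

$$R=\max\{1,2nh\},\qquad \Gamma=n^2P^2+2\lambda hR,\qquad \delta=\frac{\epsilon^2}{32n^2R^2},$$

$$J=\lceil\log_2(256n\Gamma/\delta)\rceil,\qquad N=\lceil256n\ln(2n\Gamma/\delta)\rceil.$$

**Step 1)** Draw the tree with $\tau=\epsilon/(c_0n)$, where $c_0$ is a sufficiently large absolute constant. Set $z=x_0$, $g_0=0$, $A_0=0$ and $k=1$.

**Step 2)** Set $\alpha_k=nk/2$ and $A_k=A_{k-1}+\alpha_k$. Define

$$s(y)=A_kf\Big(\frac{A_{k-1}x_{k-1}+\alpha_ky}{A_k}\Big)+g_{k-1}^Ty,\qquad F(y)=s(y)+\psi(y-x_0).$$

**Step 3)** Perform the following *iteration* $N$ times. With $\sigma_0=\sigma(z-x_0)$, let

$$M(d)=\nabla s(z)^Td+\frac{2\lambda}{p}\sigma_0^{2/p-1}\big(\sigma(z+d-x_0)-\sigma_0\big).$$

Among $d=0$ and all $d=t(e_i-e_j)$ with $t\in\{2,1,\frac12,\dots,2^{-J}\}$ and $z+d\in\Omega$, find one that minimizes

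$$M(d)+4n\|d\|^2.\tag{5}$$

Replace $z$ by $z+d$.

**Step 4)** Set $z_k=z$ and

$$x_k=\frac{A_{k-1}x_{k-1}+\alpha_kz_k}{A_k},\qquad g_k=g_{k-1}+\alpha_k\nabla f(x_k).$$

If $k=P$, output $x_P$. Otherwise increase $k$ by one and go to Step 2).

Step 3) is a two-variable decomposition method for $F$ on $\Omega$. Note that $A_k=nk(k+1)/4$, so the Hessian of $s$ satisfies

$$(\alpha_k^2/A_k)\,Q\preceq nQ.\tag{6}$$

**Lemma II.4:** Let $\ell_P=\ln(nP/\epsilon)$. The algorithm performs $O(nP\ell_P)$ iterations. Each takes $2n$ kernel evaluations and $O(n\ell_P)$ operations. The remaining work is of no larger order, and the memory is $O(n)$.

*Proof:* We have $J=O(\ell_P)$ and $N=O(n\ell_P)$. Store $Qz$ and $Qx_{k-1}$. A change of $z$ requires two columns of $Q$, and $Qx_k$ is a combination of stored vectors. Building the tree and $Qx_0$ costs $O(n^2+n\ell_P)$.

It remains to minimize (5) in $O(n)$ operations for a fixed $t$. The value $M(t(e_i-e_j))$ is a sum of two parts. One depends only on the path from $i$ up to the lowest common ancestor of $i$ and $j$, and the other only on the path from $j$. The term $4n\|d\|^2$ depends only on that ancestor, because all leaves have the same depth.

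Going up the tree, keep at each node the least partial sum over leaves that can increase by $t$, and the least over leaves that can decrease by $t$. The best pair with a given ancestor combines two different children of it. This pair is found among the two best children of each kind. ∎

## III. CONVERGENCE PROOF

We first fix $k$ and study Step 3). Let $z^*$ minimize $F$ on $\Omega$.

Any two feasible points are within distance $R$ in $\|\cdot\|$. On $\Omega$ we have $\|\nabla f\|_\infty\le2n$, so $\|\nabla s\|_\infty\le2nA_P\le n^2P^2$. Differentiating $\psi$ gives $\|\nabla\psi(y-x_0)\|_\infty\le2\lambda hR$. Thus $\|\nabla F\|_\infty\le\Gamma$ on $\Omega$.

**Lemma III.1:** If $e^Td=0$, then

$$M(d)\le F(z+d)-F(z)\le M(d)+4n\|d\|^2.$$

*Proof:* The first inequality follows from the convexity of $s$ and of $t\mapsto\lambda t^{2/p}$.

For the second, let $\nu=\sigma_0^{1/p}$ and $\nu'=\sigma(z+d-x_0)^{1/p}$. Then $|\nu'-\nu|\le\|d\|$. Since $\nu'^p-\nu^p\ge p\nu^{p-1}(\nu'-\nu)$,

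$$\lambda(\nu'^2-\nu^2)=2\lambda\nu(\nu'-\nu)+\lambda(\nu'-\nu)^2\le\frac{2\lambda}{p}\nu^{2-p}(\nu'^p-\nu^p)+\lambda\|d\|^2.$$

By (4) and (6), $s(z+d)\le s(z)+\nabla s(z)^Td+\frac n2\|d\|^2$. Finally, $n/2+\lambda\le4n$. ∎

In particular, no iteration increases $F$. The next lemma plays the role of the pair lemma of [1]. It controls the curvature along the pair as well as the first-order decrease.

**Lemma III.2:** If $\Delta=F(z)-F(z^*)\ge\delta$, one iteration decreases $F$ by at least $\Delta/(256n)$.

*Proof:* Let $d^*=z^*-z$. Strong convexity gives $\|d^*\|^2\le2\Delta$, and Lemma III.1 gives $M(d^*)\le-\Delta$. Decompose $d^*=\sum_rd^r$ by Lemma II.3. The sign condition for the leaves shows that $z+\xi d^r\in\Omega$ for $0\le\xi\le1$.

The function $M$ is a linear term plus a sum of convex functions of the numbers $d(S)$, each vanishing at zero. Such a function of one variable is superadditive on arguments of one sign. Hence

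$$\sum_rM(d^r)\le M(d^*)\le-\Delta.$$

The numbers $\frac12(1/n+\|d^r\|/\|d^*\|)$ sum to at most one. So one of the $d^r$, call it $\bar d$, satisfies

$$m:=-M(\bar d)\ge\frac\Delta2\Big(\frac1n+\frac{\|\bar d\|}{\|d^*\|}\Big).$$

It follows that $m\ge\Delta/(2n)$ and $m^2/\|\bar d\|^2\ge\Delta/8$. Put $\xi^*=\min\{1,m/(8n\|\bar d\|^2)\}$. Then $\xi^*m\ge\Delta/(64n)$.

Choose $\xi\in[\xi^*/2,\xi^*]$ so that $\xi\bar d=t(e_i-e_j)$ with $t$ a power of two. Feasibility gives $t\le2$. By convexity, $M(\xi\bar d)\le-\xi m$, and therefore

$$M(\xi\bar d)+4n\|\xi\bar d\|^2\le-\xi m/2\le-\Delta/(256n).$$

Since $\nabla M(0)=\nabla F(z)$, convexity also gives

$$2t\Gamma\ge-M(\xi\bar d)\ge\xi m\ge\delta/(128n).$$

Thus $t\ge2^{-J}$, and $\xi\bar d$ is a candidate in (5). Lemma III.1 completes the proof. ∎

**Lemma III.3:** For every $y\in\Omega$,

$$g_k^Tz_k+\psi(z_k-x_0)\le g_k^Ty+\psi(y-x_0)+\epsilon/2.$$

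*Proof:* At the start of Step 3), $F(z)-F(z^*)\le2n\Gamma$. By Lemma III.2 and the choice of $N$, we have $F(z_k)-F(z^*)\le\delta$. Hence $\|z_k-z^*\|\le\sqrt{2\delta}$. Optimality of $z^*$ and convexity of $s$ give, respectively,

$$\nabla s(z^*)^T(z^*-y)+\psi(z^*-x_0)-\psi(y-x_0)\le0,$$

$$\nabla s(z^*)^T(z_k-z^*)+\psi(z_k-x_0)-\psi(z^*-x_0)\le\delta.$$

By (4) and (6),

$$(\nabla s(z_k)-\nabla s(z^*))^T(z_k-y)\le nR\sqrt{2\delta}=\epsilon/4.$$

Add the three inequalities and use $\nabla s(z_k)=g_k$. ∎

We can now bound the error of one run.

**Theorem III.4:** For each fixed $y\in\Omega$, with probability at least $1/2$,

$$f(x_P)\le f(y)+c\,(\ln n)^3\,\frac{W(y-x_0)^2}{nP^2}+\epsilon,$$

where $c$ is an absolute constant.

*Proof:* Let $f_k$ be the linearization of $f$ at $x_k$, and let

$$\Phi_k(y)=\sum_{j\le k}\alpha_jf_j(y)+\psi(y-x_0).$$

We claim that $\min_\Omega\Phi_k\ge A_kf(x_k)-k\epsilon/2$. This holds for $k=0$. Up to a constant, $\Phi_k(y)$ equals $g_k^Ty+\psi(y-x_0)$. Lemma III.3, induction and convexity therefore give

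$$\begin{aligned}\min_\Omega\Phi_k&\ge\Phi_{k-1}(z_k)+\alpha_kf_k(z_k)-\epsilon/2\\&\ge A_{k-1}f_k(x_{k-1})+\alpha_kf_k(z_k)-k\epsilon/2\\&=A_kf(x_k)-k\epsilon/2.\end{aligned}$$

On the other hand, $\Phi_P(y)\le A_Pf(y)+\lambda\|y-x_0\|^2$. Since $A_P\ge\max\{P,nP^2/4\}$,

$$f(x_P)\le f(y)+\frac{4\lambda\|y-x_0\|^2}{nP^2}+\frac\epsilon2.$$

By (4) and Markov's inequality, $\|y-x_0\|\le c\ln n\,(W(y-x_0)+\epsilon/c_0)$ with probability at least $1/2$. The ratio $(\ln n)^3/n$ is bounded, so for large $c_0$ the term $\epsilon/c_0$ contributes at most $\epsilon/2$. ∎

Let $\ell=\ln(n/\epsilon)$, which is $\ln(nG/\epsilon)$ in the original units. The *restarted algorithm* takes $P=1,2,4,\dots$ in turn. For each $P$ it makes $\lceil c_1\ell\rceil$ runs with tolerance $\epsilon/8$, where $c_1$ is a sufficiently large absolute constant. Each run uses a fresh tree and starts from the best point found so far. Write $\Delta(x)=f(x)-\min_\Omega f$.

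**Theorem III.5:** Suppose that for every $x\in\Omega$ with $\Delta(x)\ge\epsilon$ there is a $y\in\Omega$ such that

$$\Delta(y)\le\Delta(x)/2,\qquad W(y-x)^2\le\Lambda\, n\,\Delta(x).\tag{7}$$

Then, with probability at least $1-1/n$, the best point of the restarted algorithm has error at most $\epsilon$ after

$$O\big(n\,(1+\sqrt\Lambda\,(\ln n)^{3/2})\,\ell^2\big)$$

iterations. Each takes $2n$ kernel evaluations and $O(n\ell)$ operations, and the memory is $O(n)$. The algorithm does not need to know $\Lambda$.

*Proof:* Taking $y$ optimal shows that (7) always holds with $\Lambda=4n/\epsilon$. So we may assume $\Lambda\le4n/\epsilon$.

Let $P$ be the first power of two with $c(\ln n)^3\Lambda/P^2\le1/8$, where $c$ is the constant of Theorem III.4. Then $\ell_P=O(\ell)$. Consider a run with this $P$ from a point with $\Delta(x)\ge\epsilon$. Conditionally on the past, with probability at least $1/2$ it returns a point with error at most $(\frac12+\frac18+\frac18)\Delta(x)$.

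The initial error is at most $2n^2$, so $O(\ell)$ such successes suffice. By a Chernoff bound they occur among $\lceil c_1\ell\rceil$ runs with probability at least $1-1/n$. The costs in Lemma II.4 form a geometric series in $P$. ∎

**Corollary III.6:** Suppose that from every $x\in\Omega$ some sequence of at most $T$ exact pair steps halves $\Delta(x)$. Then, with probability at least $1-1/n$, the restarted algorithm reaches error $\epsilon$ in

$$O\big((n+\sqrt{nT}\,(\ln n)^{3/2})\,\ell^2\big)$$

iterations.

*Proof:* By Lemma II.1, (7) holds with $\Lambda=2T/n$. ∎

There is also a comparison for a single starting point. Suppose $T$ exact pair steps from $x_0$ decrease $f$ by $D$. Lemma II.1 and Theorem III.4 show that one run with $P=O(1+(\ln n)^{3/2}\sqrt{T/n})$ decreases $f$ by at least $0.99D-\epsilon$, with probability at least $1/2$.

The number $T$ can be much larger than $n$. In (1), with the original scaling, let $f^*<0$ be the optimal value and let $\rho_0$ be the least kernel distance between the two classes. A point $y$ with $f(y)\le f^*/2$ has $\|y\|_1\ge|f^*|/2$. Taking $\varphi=\rho_0a/2$ in (3) gives $W(y)\ge\rho_0|f^*|/4$. By Lemma II.1, every pair sequence from zero needs at least $\rho_0^2|f^*|/32$ steps to reach such a point. If the data are not separable in feature space, $|f^*|$ grows linearly with $C$.

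## IV. ROUGH RADIAL KERNELS

Let the $v_i$ lie in a Euclidean space of any dimension. Absorb the bandwidth into the data and put $r_{ij}=\|v_i-v_j\|_2$. Fix $0<\theta<1$. We call a kernel *rough of order $\theta$* if

$$K_{ij}=\int_0^\infty \exp(-\omega r_{ij}^2)\,\mu(\omega)\,d\omega,$$

where $\mu$ is a probability density and, for some positive constants $c_-$ and $c_+$,

$$\mu(\omega)\le c_+\,\omega^{-1-\theta}\quad(\omega>0),\qquad \mu(\omega)\ge c_-\,\omega^{-1-\theta}\quad(\omega\ge1).\tag{8}$$

The kernel $\exp(-r^{2\theta})$ is rough of order $\theta$. Its $\mu$ is the one-sided stable density, which is positive, continuous, bounded and asymptotic to a multiple of $\omega^{-1-\theta}$ [25]. The Matérn kernel of order $\theta$ is also rough, with $\mu$ proportional to $\omega^{-1-\theta}\exp(-1/(4\omega))$. For $\theta=1/2$ both are the Laplacian kernel:

$$\exp(-\sqrt y)=\frac1{2\sqrt\pi}\int_0^\infty t^{-3/2}\exp\Big(-ty-\frac1{4t}\Big)\,dt.\tag{9}$$

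In this section constants may depend on $\theta$, $c_-$ and $c_+$, and on nothing else. For any $d\in\mathbb R^n$ define

$$\|d\|_\theta=\max\{\varphi^Td\mid |\varphi_i|\le1,\ |\varphi_i-\varphi_j|\le r_{ij}^\theta\}.$$

**Theorem IV.1:** For a kernel that is rough of order $\theta$, any $n\ge2$ points and any $d\in\mathbb R^n$,

$$\|d\|_\theta^2\le c\,n\,(\ln n)^\beta\,d^TKd,\qquad \beta=2\theta+\frac{\theta}{1-\theta}.$$

*Proof:* Merging coincident points, we may assume that the points are distinct. Let $L=c_2\ln n$ and $s_j=2^{-j}/L$ for $j\ge0$. The constant $c_2\ge6$ and a number $0<\eta<1$ are chosen at the end. Until then, the constants $c$ do not depend on them.

We first bound $\|d\|_\theta$ by the sums of $d$ over random cells. We then smooth the cells and compare the result with $K$.

*1) Random cells.* Enlarge the space by $m$ orthonormal vectors $e'_1,\dots,e'_m$ orthogonal to the data. Take a Poisson process of hyperplanes $\{x\mid \xi^Tx=b'\}$ with arrival times. Its intensity is $\sqrt{\pi/2}$ times the standard Gaussian measure in $\xi$, times Lebesgue measure in $b'$ and in time. The number of hyperplanes that separate $x$ from $x'$ by time $t$ is then Poisson with mean $t\|x-x'\|_2$.

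Let $\Pi_j$ be the partition of space at time $1/s_j$. These partitions are nested, and

$$\Pr(x,x'\text{ lie in the same cell of }\Pi_j)=\exp(-\|x-x'\|_2/s_j).\tag{10}$$

A *cluster* of level $j$ is a nonempty intersection of a cell of $\Pi_j$ with the data. It is *new* if $j=0$ or if it is not a cluster of level $j-1$. The new clusters are distinct sets, any two of them nested or disjoint, so there are fewer than $2n$ over all levels. Put

$$Y=\sum_js_j^\theta\sum_{S\text{ new at level }j}|d(S)|.$$

With probability at least $1-\binom n2n^{-3}\ge1/2$, every pair $i,i'$ is separated by time $3\ln n/r_{ii'}$. On this event, every cluster of level $j-1$ has diameter at most $3s_{j-1}\ln n\le Ls_j$.

Let $\varphi$ be admissible in the definition of $\|d\|_\theta$. Choose a point in each cluster, depending only on the set, and let $\varphi(S)$ be the value of $\varphi$ there. For $S$ new at level $j\ge1$, let $S^+$ be the cluster of level $j-1$ containing it. For $j=0$ put $\varphi(S^+)=0$. In both cases $|\varphi(S)-\varphi(S^+)|\le(Ls_j)^\theta$. Each point eventually forms its own cluster, so telescoping gives

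$$\varphi^Td=\sum_{S\text{ new}}(\varphi(S)-\varphi(S^+))\,d(S)\le L^\theta Y.$$

Since $Y\ge0$, we conclude that

$$\|d\|_\theta\le2L^\theta\,\mathbb EY.\tag{11}$$

*2) Smoothing.* For a cell $Z$ of $\Pi_j$, let $\chi_j(Z)$ be the sign of $d(S)$ if $Z$ meets the data in a new cluster $S$, and zero otherwise. Let $n_j$ be the expected number of new clusters of level $j$, so that $\sum_jn_j\le2n$. Define

$$H_j(x)=\mathbb E\,\chi_j(\text{cell of }x),\qquad \bar H_j(x)=\frac1m\sum_{k=1}^mH_j(x+\eta s_je'_k).$$

Then $\mathbb EY=\sum_js_j^\theta\sum_id_iH_j(v_i)$. By (10), $H_j$ has Lipschitz constant $2/s_j$. Hence $|H_j-\bar H_j|\le2\eta$, and $H_j-\bar H_j$ varies by at most $4\min\{\eta,r/s_j\}$ over a distance $r$. Splitting the following geometric sum at $s_j=r/\eta$ gives

$$\sum_js_j^\theta\min\{\eta,r/s_j\}\le c\,\eta^{1-\theta}r^\theta.$$

Also $\sum_js_j^\theta\eta\le c\eta^{1-\theta}$. So the values of $\sum_js_j^\theta(H_j-\bar H_j)$ on the data are $c\eta^{1-\theta}$ times an admissible $\varphi$. Therefore

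$$\sum_js_j^\theta\sum_id_i\,(H_j-\bar H_j)(v_i)\le c\,\eta^{1-\theta}\|d\|_\theta.\tag{12}$$

Next, let $\tilde d_j$ be the signed measure with mass $d_i/m$ at each point $v_i+\eta s_je'_k$. By the Cauchy–Schwarz inequality,

$$\sum_id_i\bar H_j(v_i)=\mathbb E\sum_Z\chi_j(Z)\tilde d_j(Z)\le\sqrt{n_j}\,\Big(\mathbb E\sum_Z\tilde d_j(Z)^2\Big)^{1/2}.$$

Define the matrix $K^{(j)}$ by

$$K^{(j)}_{ii'}=\exp\Big(-\sqrt{r_{ii'}^2/s_j^2+2\eta^2}\Big).$$

It is positive semidefinite by (9). Expand the square and apply (10). Pairs of atoms with different indices $k$ produce $K^{(j)}$, and the other pairs contribute at most $\|d\|_1^2/m$. Thus

$$\mathbb E\sum_Z\tilde d_j(Z)^2\le d^TK^{(j)}d+\|d\|_1^2/m.$$

Combine this with (11) and (12), apply Cauchy–Schwarz to the sum over $j$, and let $m\to\infty$. We obtain

$$\|d\|_\theta\le cL^\theta\sqrt{nX}+cL^\theta\eta^{1-\theta}\|d\|_\theta,\qquad X=\sum_js_j^{2\theta}\,d^TK^{(j)}d.\tag{13}$$

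*3) Comparison with $K$.* Let $E_\omega$ be the Gaussian kernel matrix with entries $\exp(-\omega r_{ii'}^2)$. Substituting $t=\omega s_j^2$ in (9) gives $X=\int_0^\infty d^TE_\omega d\;\kappa(\omega)\,d\omega$, where

$$\kappa(\omega)=\frac{\omega^{-1-\theta}}{2\sqrt\pi}\sum_jy_j^{2\theta-1}\exp\Big(-2\eta^2y_j^2-\frac1{4y_j^2}\Big),\qquad y_j=s_j\sqrt\omega.$$

The $y_j$ form a geometric sequence with ratio $1/2$. The terms with $y_j\ge1$ sum to at most $c/\eta$, and the others to at most $c$. By (8), $\kappa\le c\mu/\eta$ on $[1,\infty)$. This range therefore contributes at most $c\,d^TKd/\eta$ to $X$.

For $\omega<1$, every $y_j$ is at most $\sqrt\omega/L$. Splitting the factor $\exp(-1/(4y_j^2))$ into two equal factors bounds the sum by $c\exp(-L^2/(8\omega))$. Hence

$$\int_0^1\kappa(\omega)\,d\omega\le c\exp(-L^2/8).$$

In this range the feature vectors of $E_\omega$ have unit length, and their distances are at most $\sqrt2\min\{1,r_{ii'}\}\le\sqrt2\,r_{ii'}^\theta$. Their inner products with any unit vector are thus $\sqrt2$ times an admissible $\varphi$. It follows that $d^TE_\omega d\le2\|d\|_\theta^2$. Altogether,

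$$X\le c\,d^TKd/\eta+c\exp(-L^2/8)\,\|d\|_\theta^2.$$

Substituting in (13) gives

$$\|d\|_\theta\le cL^\theta\sqrt{n\,d^TKd/\eta}+cL^\theta\big(\sqrt n\exp(-L^2/16)+\eta^{1-\theta}\big)\|d\|_\theta.$$

Choose $c_2$ so that $cL^\theta\sqrt n\exp(-L^2/16)\le1/4$ for all $n\ge2$. Taking $c\ge1$, choose $\eta=(4cL^\theta)^{-1/(1-\theta)}$. The last term is then at most $\|d\|_\theta/2$. Move it to the left and square. ∎

**Theorem IV.2:** Let the kernel be rough of order $\theta$. For any training vectors in any dimension, any labels, and any $C>0$, the restarted algorithm solves (1) to error $\epsilon$ with probability at least $1-1/n$. It uses $O(n)$ memory,

$$O\big(n^2(\ln n)^{(\beta+3)/2}\ell^2\big)$$

kernel evaluations, and $O(\ell)$ times as many arithmetic operations. Here $\ell=\ln(n\max\{C,C^2\}/\epsilon)$ and $\epsilon\le\max\{C,C^2\}$.

*Proof:* For $Q=K$, the upper bound in (8) gives $\rho_{ij}^2=2(1-K_{ij})\le c\min\{1,r_{ij}^{2\theta}\}$. Adding a constant to $\varphi$ in (3) makes $\varphi_1=0$. Then $\varphi/c$ is admissible, so $W(d)\le c\|d\|_\theta$. By Theorem IV.1,

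$$W(d)^2\le c\,n(\ln n)^\beta\,d^TQd.\tag{14}$$

This inequality is unchanged by the rescaling in Section II. If $x^*$ is optimal, then $\Delta(x)\ge\frac12\|x-x^*\|_Q^2$ on $\Omega$. Thus (7) holds with $y=x^*$ and $\Lambda=c(\ln n)^\beta$. Apply Theorem III.5. ∎

Inequality (14) fails for the Gaussian kernel, which corresponds to $\theta=1$. Take three collinear points with spacing $r\to0$ and $d=(1,-2,1)^T$. Then $W(d)^2\sim8r^2$, whereas $d^TKd\sim12r^4$. The Gaussian kernel is covered by Corollary III.6, but not by Theorem IV.2. The same restriction applies to the kernel $\exp(-\gamma\|u-v\|_1)$, which is sometimes also called Laplacian.

## V. OTHER FORMULATIONS AND LARGER WORKING SETS

Some SVM formulations have no equality constraint and use the Hessian $K+ee^T$, after the change of signs [26]. To put a bound-constrained problem in the form (2), add a slack variable with bounds $\pm nC$, a zero row and column in $Q$, and no linear term. This changes $\ell$ by at most a constant factor. Exact minimization in one variable becomes an exact pair step with the slack. So Corollary III.6 also compares the algorithm with every sequence of single-variable steps.

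**Corollary V.1:** Let $K$ come from a kernel that is rough of order $\theta$. The conclusion of Theorem IV.2, with $\ell=\ln(nG/\epsilon)$, holds for bound-constrained problems with any linear term and with Hessian $K+ee^T$ or $K+\zeta I$, $\zeta\ge0$.

*Proof:* In (3), set $\varphi$ to zero at the slack. For the Hessians $K$ and $K+ee^T$ this gives $W\le c\|d\|_\theta$, where $d$ consists of the original $n$ coordinates. Theorem IV.1 does not require $e^Td=0$, so (14) follows.

Adding $\zeta I$ to $K$ increases each distance by at most $\sqrt{2\zeta}$. It therefore increases $W$ by at most $\sqrt{2\zeta}\|d\|_1\le\sqrt{2n\zeta}\,\|d\|_2$, and (14) still holds. ∎

For $\zeta>0$, the solution of $(K+\zeta I)x=b$ lies in the box with $C=\|b\|_2/\zeta$. Kernel ridge regression with a rough kernel can thus be solved in $\tilde O(n^2)$ operations and $O(n)$ memory, with only logarithmic dependence on $1/\zeta$.

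For general kernels, the comparison with pairs extends to larger working sets under one requirement.

**Corollary V.2:** Suppose $W(d)^2\le M_q\,d^TQd$ for all $d$ with $e^Td=0$ and at most $q$ nonzero entries. Suppose also that from every feasible point some sequence of at most $T$ exact minimizations over working sets of size $q$ halves the error. Then the restarted algorithm reaches error $\epsilon$ in $\tilde O(n+\sqrt{nM_qT})$ iterations, with probability at least $1-1/n$.

*Proof:* The proof of Lemma II.1 gives $W(y-x)^2\le2M_qT(f(x)-f(y))$. Apply Theorem III.5. ∎

One can always take $M_2=1$. If all $q\times q$ principal submatrices of $Q$ have eigenvalues at least $\mu_q\max_iQ_{ii}$, one can take $M_q=q/\mu_q$. In that case the $qT$ kernel columns of the competing method are replaced by $\tilde O(n+\sqrt{nqT/\mu_q})$.

## VI. CONCLUSION

The transport norm of the kernel metric limits the progress of every sequence of exact pair steps. We have shown that the same norm can be used for acceleration, in linear memory and with two kernel columns per iteration. Up to logarithms, the resulting method needs the square root of the number of passes of the best pair sequence. For rough radial kernels it needs only polylogarithmically many passes, in every dimension.

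The results are theoretical. We have not optimized the constants, analyzed rounding errors or run experiments, and the exponent $\beta$ grows without bound as $\theta\to1$. We do not know whether the requirement in Corollary V.2 can be removed, or whether Theorem IV.2 has an analogue for smoother Matérn kernels.
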